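# A short proof of finite termination with guaranteed suboptimality for QP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual gradient iterates for a strictly convex quadratic program may never be feasible. Two methods address this by testing the current active set: a proactive method (POASIM), which seeks the optimizer, and a suboptimal method (ASBSM), which seeks a feasible point within a tolerance $\epsilon$ of the optimal value. The existing termination result for ASBSM requires $\epsilon$ to exceed a problem-dependent threshold. We give a shorter proof that removes the threshold. The assumptions are unchanged: the feasible set is compact with more than one point, the step sizes follow the minimization, Armijo or diminishing rule, and the primal iterates converge to the optimizer. In exact arithmetic, both methods then stop by an iteration that does not depend on $\epsilon\ge0$. The proof rests on the closedness of finitely generated cones.

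## 1 Introduction

Quadratic programming (QP) problems of large size are often solved by primal-dual gradient methods, whose iterations are cheap. When the constraints express physical limits, however, an almost feasible iterate is not an acceptable answer. One needs a feasible point and a bound on its suboptimality after finitely many iterations.

The paper *On feasible solutions with guaranteed suboptimality for QP*, cited as [FS], introduces POASIM and ASBSM for this purpose. Its main result (Proposition 2 and Lemma 3 there) is that ASBSM returns a feasible $\epsilon$-suboptimal point in finitely many iterations when $\epsilon$ exceeds a threshold. The proof uses the convergence of the dual values, two auxiliary norm minimizations, and a comparison of reduced Hessians by the Poincaré separation theorem. No termination guarantee is given for POASIM.

Finite identification of constraints is a classical subject for gradient projection, including on degenerate problems (Calamai and Moré, 1987; Burke and Moré, 1994). We borrow two ideas from this literature. The first is that a projected dual update eventually sets the multipliers of inactive constraints to zero. Díaz et al. (2026, Theorem 4.1) prove this for convergent primal-dual sequences with a constant step size. The second is that, among finitely many closed sets, any set met late enough by a convergent sequence contains the limit. This principle underlies the identification of sufficient index sets by Lewis and Wright (2011). Both ideas are proved below in the form needed.

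Our observation is that they apply directly to the Karush-Kuhn-Tucker (KKT) test that both methods already perform: *every active set that occurs infinitely often passes this test*. This has three consequences. First, the termination proof needs no comparison of objective values or eigenvalues. Second, the threshold on $\epsilon$ disappears. Third, POASIM also terminates.

Section 2 states the problem and the assumptions. Section 3 contains the whole termination argument. Section 4 checks the output of ASBSM and states the main theorem. Section 5 gives two examples, and Section 6 concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\|y\|_R^2=y^TRy$, $A\oplus B=(A^T,B^T)^T$, and $\mathbf 1$ is a vector of ones. For an index set $S$, $C_S$ and $d_S$ consist of the rows of $C$ and $d$ indexed by $S$. Vector inequalities and maxima are taken entrywise.

## 2 Problem Statement and Fundamentals

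### 2.1 Problem Statement

For a symmetric positive definite $R\in\mathbb R^{n_y\times n_y}$, consider

$$J^*=\min_{y\in Y}J(y),\qquad J(y)=\tfrac12\|y\|_R^2,\qquad Y=\{y\mid Ay=b,\ Cy\le d\}.\tag{1}$$

**Assumption 2.1** $Y$ is compact and has more than one point.

This follows from Assumption 2.1 of [FS]. Problem (1) then has a unique optimizer $y^*$.

**Definition 1 ($\epsilon$ primal solution)** For $\epsilon\ge0$, an $\epsilon$ primal solution is a point $y\in Y$ with $J(y)\le J^*+\epsilon$.

### 2.2 The Primal-dual Gradient Method

For $z=(\theta,\lambda)$, let

$$\mathcal L(y,z)=J(y)+\theta^T(Ay-b)+\lambda^T(Cy-d),\qquad g(z)=\min_y\mathcal L(y,z).$$

Starting from any $\theta^0$ and any $\lambda^0\ge0$, with positive step sizes, the method computes

$$y^k=-R^{-1}(A^T\theta^k+C^T\lambda^k),\tag{2a}$$

$$\theta^{k+1}=\theta^k+\alpha_\theta^k(Ay^k-b),\tag{2b}$$

$$\lambda^{k+1}=\max\{0,\ \lambda^k+\alpha_\lambda^k(Cy^k-d)\}.\tag{2c}$$

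The stopping tests below do not alter these iterates, so we regard the sequence as infinite. All computations are exact.

The point $y^k$ minimizes $\mathcal L(\cdot,z^k)$. The function $g$ is quadratic, so its gradient has a Lipschitz constant $L>0$, and

$$r^k:=\nabla g(z^k)=(Ay^k-b)\oplus(Cy^k-d).$$

Put $g^k_{\rm best}=\max_{j\le k}g(z^j)$. Since $g(z^j)\le\mathcal L(y^*,z^j)\le J^*$, we have $g^k_{\rm best}\le J^*$.

We now spell out the three step size rules named in Assumption 2.2 of [FS]. A line search for $\alpha_\lambda^k$ follows the arc $z^k(\alpha)$ with $\lambda$-part $\max\{0,\lambda^k+\alpha(Cy^k-d)\}$. Its $\theta$-part is $\theta^k+\alpha(Ay^k-b)$ if a common step size is used, and $\theta^k$ if the two are chosen separately.

- *Diminishing rule:* $\alpha_\lambda^k\to0$ and $\sum_k\alpha_\lambda^k=\infty$.
- *Armijo rule:* for fixed $\bar\alpha>0$ and $\rho,\sigma\in(0,1)$, $\alpha_\lambda^k$ is the first $\alpha$ among $\bar\alpha,\rho\bar\alpha,\rho^2\bar\alpha,\dots$ with $g(z^k(\alpha))-g(z^k)\ge\sigma(r^k)^T(z^k(\alpha)-z^k)$.
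- *Minimization rule:* $\alpha_\lambda^k$ minimizes $-g(z^k(\alpha))$ over $[0,\infty)$ or over a fixed interval $[0,\bar\alpha]$. Here the $\theta$-part may also be held at $\theta^{k+1}$, which covers joint minimization over both step sizes.

**Assumption 2.2** One of these rules is used, and $y^k\to y^*$.

**Definition 2 (active set)** The active set at iteration $k$ and the optimal active set are

$$\mathcal A^k=\{i\mid C_iy^k\ge d_i\ \text{ or }\ \lambda_i^k>0\},\qquad \mathcal A^*=\{i\mid C_iy^*=d_i\}.$$

### 2.3 The KKT Criterion

For a set $S$ of inequality indices with complement $I$, put $A_S=A\oplus C_S$ and $b_S=b\oplus d_S$. Both methods use the following linear program (LP), which [FS] takes from Gupta et al. (2011):

$$\max_{y,\theta,\mu,s,h}\ h\quad\text{s.t.}\quad Ry+A^T\theta+C_S^T\mu=0,\quad \mu\ge h\mathbf 1,\tag{3a}$$

$$A_Sy=b_S,\quad C_Iy+s=d_I,\quad s\ge h\mathbf 1,\quad h\ge0.\tag{3b}$$

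Every feasible point of (3) satisfies the KKT conditions of the convex problem (1), and so has $y=y^*$.

If (3) is feasible, it has a solution. Indeed, $I=\emptyset$ would give $Cy^*=d$, and the ray from $y^*$ through another point of $Y$ would lie in the compact set $Y$. So some $i\in I$ bounds the objective by $h\le d_i-C_iy^*$, and a feasible bounded LP attains its optimum.

## 3 Finite Termination of the Proactive Method (POASIM)

**Algorithm 1 (POASIM)** For $k=0,1,\dots$, compute $\mathcal A^k$ from (2). If LP (3) with $S=\mathcal A^k$ has a solution, return its component $y$.

**Lemma 1** Under Assumptions 2.1 and 2.2, $\mathcal A^k\subseteq\mathcal A^*$ for all large $k$.

*Proof* Fix $i\notin\mathcal A^*$. Since $y^k\to y^*$, there is $c>0$ such that, for all large $k$,

$$C_iy^k-d_i\le-c,\qquad\text{and hence}\qquad\lambda_i^{k+1}\le\max\{0,\lambda_i^k-c\,\alpha_\lambda^k\}.$$

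If $\lambda_i^k=0$ for one such $k$, it stays zero, and $i\notin\mathcal A^k$ from then on. Otherwise $0<\lambda_i^{k+1}\le\lambda_i^k-c\,\alpha_\lambda^k$ for all large $k$, so $\sum_k\alpha_\lambda^k<\infty$ and $\alpha_\lambda^k\to0$. The diminishing rule excludes this by definition. The two line searches exclude it as follows.

*Armijo rule.* Each entry of $\Delta=z^k(\alpha)-z^k$ lies between $0$ and the corresponding entry of $\alpha r^k$. Hence $\|\Delta\|^2\le\alpha(r^k)^T\Delta$, and

$$g(z^k+\Delta)-g(z^k)\ge(r^k)^T\Delta-\tfrac L2\|\Delta\|^2\ge\big(1-\tfrac{L\alpha}2\big)(r^k)^T\Delta.$$

Every trial step $\alpha\le2(1-\sigma)/L$ is therefore accepted. Thus $\alpha_\lambda^k\ge\min\{\bar\alpha,2\rho(1-\sigma)/L\}$, a contradiction.

*Minimization rule.* The point $w^k=z^k(\alpha_\lambda^k)$ either equals $z^{k+1}$ or lies within $\alpha_\lambda^k\|r^k\|$ of $z^k$. Since $r^k$ converges, $\nabla g(w^k)-r^k\to0$ in both cases. The right derivative $v^k$ of the arc at $\alpha_\lambda^k$ is $r^k$ with some entries replaced by zero. The entry $C_iy^k-d_i$ is retained, because $\lambda_i^{k+1}>0$. So the right derivative of $g(z^k(\alpha))$ at $\alpha_\lambda^k$ is

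$$\nabla g(w^k)^Tv^k=\|v^k\|^2+o(1)\ge c^2+o(1).$$

For large $k$, a slightly longer step is admissible and strictly better, a contradiction. ∎

We use the standard fact that the nonnegative combinations of finitely many vectors form a closed set (Rockafellar, 1970, Theorem 19.1).

**Proposition 1** Under Assumptions 2.1 and 2.2, there is $k_0$ such that LP (3) with $S=\mathcal A^k$ has a solution for every $k\ge k_0$. In particular, POASIM returns $y^*$ by iteration $k_0$.

*Proof* There are finitely many index sets. So from some $k_0$ on, each $\mathcal A^k$ is a set $S$ that occurs infinitely often. Fix such an $S$. Whenever $\mathcal A^j=S$, the multiplier $\lambda^j$ vanishes outside $S$, and (2a) gives

$$-Ry^j\in K_S:=\{A^T\theta+C_S^T\mu\mid\theta\text{ arbitrary},\ \mu\ge0\}.$$

The cone $K_S$ is generated by the columns of $A^T$, $-A^T$ and $C_S^T$, so it is closed. Hence $-Ry^*\in K_S$, which is (3a) with $y=y^*$ and $h=0$. By Lemma 1, $S\subseteq\mathcal A^*$, so (3b) holds with $s=d_I-C_Iy^*$. Thus (3) is feasible, and by Subsection 2.3 it has a solution. ∎

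## 4 The Active Set Based Suboptimal Method (ASBSM)

### 4.1 The Equality Constrained Problem and the Cone Program

Suppose that $A_Sy=b_S$ is consistent. Let $y_S^*$ minimize $J$ subject to this system, and put $J_S^*=J(y_S^*)$. If $\ker A_S\ne\{0\}$, let the columns of $F_S$ be an orthonormal basis of this kernel, and let $\beta_S>0$ be the least eigenvalue of $H=F_S^TRF_S$. The cone program (CP) of [FS] is

$$\max_{y,s,h}\ h\quad\text{s.t.}\quad\text{(3b)},\qquad\|F_S^TRy\|^2\le2\beta_S\,(\epsilon+g^k_{\rm best}-J_S^*).\tag{4}$$

It can be feasible only if $J_S^*-g^k_{\rm best}\le\epsilon$. The next statement is Proposition 2 of [FS]. We prove it by writing out the usual strong convexity estimate.

**Proposition 2** The component $y$ of any feasible point of (4) is an $\epsilon$ primal solution.

*Proof* By (3b), $y\in Y$ and $y=y_S^*+F_St$ for some $t$. Optimality of $y_S^*$ gives $F_S^TRy_S^*=0$, so $F_S^TRy=Ht$. Therefore

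$$J(y)=J_S^*+\tfrac12t^THt\le J_S^*+\frac{\|Ht\|^2}{2\beta_S}\le g^k_{\rm best}+\epsilon\le J^*+\epsilon.\qquad∎$$

### 4.2 The Method

**Algorithm 2 (ASBSM)** For $k=0,1,\dots$, compute $S=\mathcal A^k$ from (2) and run the following tests in order, skipping any whose data are undefined.

1. If $y_S^*\in Y$ and $J_S^*-g^k_{\rm best}\le\epsilon$, return $y_S^*$.
2. If LP (3) has a solution, return its component $y$.
3. If CP (4) has a solution, return its component $y$.

The method is developed in [FS] for the case $|\mathcal A^k|+\operatorname{rank}A<n_y$. We do not need this restriction. Larger active sets are tested as they stand, without the pruning suggested in a footnote there.

### 4.3 Optimization Properties of ASBSM

**Theorem 1** Under Assumptions 2.1 and 2.2, for every $\epsilon\ge0$, ASBSM returns an $\epsilon$ primal solution of (1) by iteration $k_0$, where $k_0$ does not depend on $\epsilon$.

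*Proof* By Proposition 1, test 2 succeeds at iteration $k_0$ unless the method has already stopped. An output of test 1 is an $\epsilon$ primal solution because $g^k_{\rm best}\le J^*$. An output of test 2 is $y^*$. An output of test 3 is covered by Proposition 2. ∎

**Remark 1** The threshold in Lemma 3 of [FS] is nonnegative, so Theorem 1 contains that result. LP (3) depends on $k$ only through $S$. Hence Proposition 1 and Theorem 1 still give termination if the LP and the CP are solved at most once for each distinct active set, as [FS] recommends.

**Remark 2** For $\epsilon>0$, the other two tests eventually succeed as well. Let $k\ge k_0$ and $S=\mathcal A^k$. The proof of Proposition 1 gives $A_Sy^*=b_S$ and $Ry^*\in\operatorname{range}A_S^T$. Thus $y_S^*=y^*$, and $F_S^TRy^*=0$ when $F_S$ is defined. Since $\lambda^k$ vanishes outside $\mathcal A^*$,

$$J_S^*-g^k_{\rm best}\le J^*-g(z^k)=\mathcal L(y^*,z^k)-\mathcal L(y^k,z^k)=\tfrac12\|y^k-y^*\|_R^2.$$

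Once the right side is at most $\epsilon$, test 1 succeeds, and $y^*$ with $h=0$ is feasible for (4) whenever (4) is defined.

## 5 Illustrative Examples

In both examples $R$ is the identity, $y^*=0$, and a common step size $\alpha^k$ is used.

### 5.1 The Optimal Active Set Need Not Appear

Take $n_y=2$ with constraints $y_1+y_2=0$ and $0\le y_1\le2$. Let $\theta^0=-1$, $\lambda^0=0$ and $\alpha^k=1/(2k+4)$. By induction, $\lambda^k=0$ and $y^k=(1,1)^T/(k+1)$. So $\mathcal A^k=\emptyset$ for every $k$, although $y_1\ge0$ is active at $y^*$.

As [FS] cautions, $\mathcal A^*$ may therefore never be identified. This does not obstruct POASIM: LP (3) is feasible for $S=\emptyset$, and the method stops at once.

### 5.2 Primal Convergence Alone Is Not Enough

Take $n_y=4$ with constraints $y_4=0$ and $-1\le y_j\le1$ for $j\le3$. Start with the multipliers of both bounds on $y_1$ equal to $1$ and all other multipliers zero. Use the summable steps $\alpha^k=2^{-k-1}$. Then $y^k=y^*$ for every $k$, while the two multipliers equal $2^{-k}$. Both bounds on $y_1$ stay in $\mathcal A^k$, so $A_Sy=b_S$ is always inconsistent and neither method stops.

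The proof of Lemma 2 in [FS] infers $\mathcal A^k\subseteq\mathcal A^*$ from $y^k\to y^*$ alone. This example shows that the step size rule must also be used. Lemma 1 supplies that step, which the original proof needs too.

## 6 Conclusion

Under the assumptions of [FS], inactive constraints eventually leave the active set, and every active set that recurs infinitely often carries KKT multipliers for the optimizer. These two facts show that, in exact arithmetic, POASIM finds the optimizer and ASBSM finds an $\epsilon$ primal solution for every $\epsilon\ge0$, each in finitely many iterations. Neither strict complementarity nor linear independence of the constraints is required. Like the original argument, ours gives no explicit bound on the number of iterations.

## References

[FS] *On feasible solutions with guaranteed suboptimality for QP.* Manuscript, cited by its running title.

Burke JV, Moré JJ (1994) Exposing constraints. SIAM Journal on Optimization 4(3):573–595.

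Calamai PH, Moré JJ (1987) Projected gradient methods for linearly constrained problems. Mathematical Programming 39:93–116.

Díaz M, Izquierdo Lehmann P, Lu H, Yang J (2026) Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436.

Gupta A, Bhartiya S, Nataraj PSV (2011) A novel approach to multiparametric quadratic programming. Automatica 47(9):2112–2117.

Lewis AS, Wright SJ (2011) Identifying activity. SIAM Journal on Optimization 21(2):597–614. arXiv:0901.2668.

Rockafellar RT (1970) Convex Analysis. Princeton University Press.
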